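# Optimal Sketches for Mining Deviants under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deviants are the points of a time series that are best stored apart from a histogram of the remaining points. Muthukrishnan, Shah and Vitter showed how to find near-optimal deviants in a univariate series that arrives in order. They left the multivariate case open, and concluded that deviants, unlike histograms, cannot be maintained under insertions and deletions.

We show that near-optimal deviants can be maintained under arbitrary increments and decrements, in any dimension, and we determine the sketch size required. Consider $n$ points in $d$ dimensions and a budget of $k$ buckets and deviants. To come within $1+\epsilon$ of the optimal squared error while using $(1+\delta)k$ resources, for even $\delta k\in[0,k]$, a linear sketch with

$$O\!\left(\frac{k}{\epsilon}\Big(d+\log n+\frac{\log(2+\delta/\epsilon)}{\epsilon+\delta}\Big)\right)$$

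rows suffices. For $k\ge3$ and $n$ at least a fixed power of $k/\epsilon$, this is optimal up to a constant factor among linear sketches of real signals. Both bounds also hold for V-optimal histograms. In the same range, for $\delta=0$, small $\epsilon$ and $d+1/\epsilon\ge\log n$, the sketch is optimal in bits among all streaming algorithms, again up to a constant factor.

For $\delta=0$ we also give a sketch that is larger by a polylogarithmic factor, takes polylogarithmic time per update, and for fixed $\epsilon$ answers queries in time polynomial in $k$, $d$ and $\log n$.

## 1 Introduction

A monitored time series is often an aggregate. The traffic on a link during one minute is a sum of reports, which come from several places, arrive late, and are sometimes retracted. A summary of such a series must allow any entry to change at any time.

We study outlier detection in this setting, using the *deviants* of Jagadish, Koudas and Muthukrishnan [12]. A budget of $k$ resources is divided between histogram buckets and individually stored points so as to minimize the sum squared error. The individually stored points are the deviants.

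Muthukrishnan, Shah and Vitter [15] gave a $(1+\epsilon)$-approximation in $O(k^3\log n/\epsilon)$ space for univariate series that arrive in order. For multivariate series they gave heuristics and asked for a provable guarantee. They also argued that the dynamic histogram algorithm of Gilbert et al. [5] has no analogue for deviants: a single optimal deviant is a maximum or a minimum, and extremes cannot be tracked under deletions.

That argument rules out exact answers, but not the $(1+\epsilon)$ guarantee on error used in both [5] and [15]. An extreme value matters for this guarantee only if it carries a noticeable share of the error, and such values can be found. The question is therefore how much space the guarantee costs. Our contributions are as follows.

- **An optimal sketch.** With no extra resources, $O(k/\epsilon^2+(k/\epsilon)(d+\log n))$ words suffice. Neither $d$ nor $\log n$ multiplies the term $k/\epsilon^2$. With an even number $\delta k\le k$ of extra resources, the bound is the one in the abstract (Theorem 1). The same sketch handles separate budgets for buckets and deviants. Queries take time polynomial in $n$ and $d$ if $d=1$ or there are no deviants, and use exhaustive search otherwise.

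- **Matching lower bounds.** Suppose that $k\ge3$ and $n\ge(k/\epsilon)^{C}$ for a suitable constant $C$. For the shared budget, and for histograms without deviants, every term of the bound is necessary for linear sketches of real signals (Theorem 3). For small $\epsilon$ and $\delta$, every term except $(k/\epsilon)\log n$ is necessary for arbitrary streaming algorithms, including the $\log n$ bits per word (Theorem 4).

- **A fast sketch.** With $O((k/\epsilon^2+kd/\epsilon)\log^7n)$ words and no extra resources, an update takes $O(\log^3n)$ time. A query takes time polynomial in $k$, $d$ and $\log n$ for fixed $\epsilon$. The dependence on $1/\epsilon$ is also polynomial if $d=1$ or there are no deviants (Theorem 2). Ordered streams are a special case, so this supplies the multivariate guarantee requested in [15].

The structural result of [15], the Candidacy Lemma, confines the deviants of a univariate bucket to a few extreme points. It fails already in two dimensions. Our substitute is a Covering Lemma. It says that the solutions of error at most $V$ have the covering numbers of an $O(k)$-dimensional ball of radius $\sqrt V$, regardless of $n$ and $d$. The sketch gives us a noisy copy of the series. Because there are so few essentially different good solutions, the noise rarely makes a worse one look best.

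**Earlier work.** For histograms on ordered streams see [7, 8, 9], and see [18] for multivariate segmentation. Coresets for clustering with outliers [10] apply to a single bucket. Under arbitrary updates, Gilbert et al. [5] obtain univariate histograms in space polynomial in $k$, $1/\epsilon$ and $\log n$. Their robust approximations can be adapted to univariate deviants, and Section 4 starts from that idea. Model-based compressive sensing [1] gives constant-factor guarantees for structured signals. Sketched regression [19], with a union bound over all solutions, leads to $O(k\log n/\epsilon^2+kd/\epsilon)$ rows and an exhaustive search.

The closest work is that of Price and Woodruff [17] on sparse recovery. They proved that the $O((k/\epsilon)\log(n/k))$ rows of [6] are optimal. They also showed that requiring exactly $k$-sparse output raises the answer to $k/\epsilon^2$, up to logarithmic factors. We use their Gaussian channel method and the layering of [4] in our lower bounds. As a by-product, we remove the logarithmic gap for sparse recovery when $n\ge(k/\epsilon)^C$, and find the whole tradeoff between their two cases (Section 5.4).

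### 1.1 Map.

Section 2 defines the problems. Section 3 proves the Covering Lemma and analyzes the optimal sketch. Section 4 gives the fast sketch, Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Models and Problem Formulations

### 2.1 Dynamic Time Series.

The series is an array $x=(x_1,\dots,x_n)$ with $x_t\in\mathbb Z^d$, initially zero. As in [5], an update adds a positive or negative integer to one entry. Updates do not depend on the algorithm's random bits. We assume that $k\le n$ and $0<\epsilon\le1/2$, and that $d$, $1/\epsilon$ and the entries are at most $n^{O(1)}$ in magnitude. A word has $O(\log n)$ bits. Space means the memory kept between updates.

A *linear sketch* stores $Ax$ for a random matrix $A$ with $nd$ columns. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ for that on arrays. Logarithms are binary.

### 2.2 Deviant Histogramming.

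A *shape* $H$ consists of a partition of $[n]$ into $b$ intervals, called buckets, and a set of $g$ deviants. Its *size* is $b+g$. Each deviant forms a *class*, and so do the remaining indices of each bucket. A *representation* with shape $H$ is an array that is constant on every class.

Let $P_H$ be the orthogonal projection that replaces the values in each class by their mean. For $S\subseteq[n]$, let $VAR(S)$ be the sum of squared distances from the points $x_t$, $t\in S$, to their mean. The *residual* and *error* of $H$ are

$$\rho_H=x-P_Hx,\qquad \operatorname{err}(H)=\|\rho_H\|^2=\sum_{\text{classes }S}VAR(S).$$

A query names one of three families $\mathcal F$ of shapes. The first two are from [15].

- **ODH:** size at most $k$.
- **kDH:** at most $b$ buckets and at most $g$ deviants, where $b+g=k$.
- **V-optimal:** at most $k$ buckets and no deviants.

Let $s=\delta k$ be an even integer with $0\le s\le k$. Let $\mathcal F^+$ be the family that allows $s$ more resources for ODH, and $s$ more buckets in the other two cases.

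**Problem 1 (Dynamic Deviant Histogram).** *After the updates, output a shape in $\mathcal F^+$ and a representation $h$ with that shape such that, with probability at least $2/3$,*

$$\|x-h\|^2\le(1+\epsilon)\min_{H\in\mathcal F}\operatorname{err}(H).$$

Inaccuracies in the reported values of the deviants count toward the error. Our target size is

$$m^*=\frac{k}{\epsilon}\Big(d+\log n+\frac{\log(2+\delta/\epsilon)}{\epsilon+\delta}\Big).$$

An array is *$j$-step* if it is constant on each part of a partition of $[n]$ into at most $j$ intervals. Cutting at the bucket boundaries and on both sides of each deviant divides a shape of size $k$ into fewer than $2k$ intervals, its *steps*. Define

$$\|u\|_*=\max\{\langle u,v\rangle: v\text{ is }8k\text{-step},\ \|v\|\le1\}.$$

The difference of two representations of size at most $2k$ is $8k$-step.

## 3 An Optimal Sketch for Deviants

We first prove the Covering Lemma and deduce a bound on the effect of noise. We then describe and analyze the algorithm.

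### 3.1 Structural Property of Multivariate Deviants.

For $S\subseteq[n]$, let $\rho_S$ equal $x_t$ minus the mean over $S$ at each $t\in S$, and zero elsewhere.

**Lemma 1.** *If $S'\subseteq S$, then $\|\rho_S-\rho_{S'}\|^2=VAR(S)-VAR(S')$.*

*Proof:* The array $\rho_S$ is the projection of $x$ onto the arrays that are supported on $S$ and sum to zero. These subspaces are nested, so the claim follows from Pythagoras' theorem. ■

**Lemma 2 (Covering Lemma).** *Let $x$ be any real array, $V>0$ and $0<\eta\le1/2$. The residuals of the shapes of size at most $k$ and error at most $V$ can be covered by $(1/\eta)^{O(k)}$ balls of radius $\eta\sqrt V$. The implied constant is absolute.*

*Proof:* Assume that at least one such shape exists. It suffices to obtain radius $O(\sqrt{\gamma V})$ with $(1/\gamma)^{O(k)}$ balls whenever $1/\gamma\ge2$ is an integer.

*Step 1: flatten the series.* Cut $[n]$ greedily, from left to right, into maximal intervals with $VAR\le\gamma V/k$, as is done for segmentation coresets [18]. Call these intervals *atoms*.

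Each atom but the last, extended by the next index, has $VAR>\gamma V/k$. The odd-numbered extended atoms are disjoint, and so are the even-numbered ones. Fix one shape of size at most $k$ and error at most $V$. In each of the two collections, at most $2k$ members meet more than one of its steps, and at most $k/\gamma$ lie inside a step. So there are $O(k/\gamma)$ atoms.

Let $y$ replace $x$ on each atom by its mean. Then $\|x-y\|^2=O(V)$. For any shape $H$ of size at most $k$, the projection $P_H$ annihilates the restriction of $x-y$ to an atom lying inside a step. At most $2k$ atoms do not lie inside a step, so

$$\|P_Hx-P_Hy\|^2\le2\gamma V.$$

It is therefore enough to cover the arrays $P_Hy$, or equivalently the arrays $y-P_Hy$. From now on, residuals and variances refer to $y$. Every shape under consideration has error $O(V)$ on $y$.

*Step 2: describe the deviants.* The residual is a sum of arrays $\rho_S$ with disjoint supports, where $S$ is the set of non-deviant indices of a bucket. A bucket inside one atom contributes zero, and we ignore it. Every other bucket consists of a suffix of one atom, some whole atoms, and a prefix of a later atom. Call these its *parts*.

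If a part has $j\ge1$ deviants and at least $j/\gamma$ other indices, return its deviants to $S$. Since $y$ is constant on each part, these changes multiply $VAR(S)$ by at most $1+\gamma$. By Lemma 1 the whole residual moves by $O(\sqrt{\gamma V})$. The parts that still contain deviants have total length at most $2k/\gamma$.

Record the following data:

1. The first and last atom of every bucket.
2. For each part that still contains deviants: its atom, whether it is a first, middle or last part, its length, and the positions of its deviants.
3. For every bucket, the least positive multiple $c_S$ of $V/k$ with $c_S\ge VAR(S)$.

Note that $\sum_Sc_S=O(V)$. The record amounts to a constant number of unordered choices of $O(k)$ objects, with repetition, out of $O(k/\gamma)$. So there are $(1/\gamma)^{O(k)}$ records.

*Step 3: describe the ends of the buckets.* Fix a record and a bucket, and write $c=c_S$. The set $S$ is determined except for the lengths $\ell_1,\ell_2$ of its two end parts, when these contain no deviants. Let $F(\ell_1,\ell_2)=VAR(S)$, which is nondecreasing in both arguments. We construct a list of $(1/\gamma)^{O(1)}$ pairs such that every pair with $F\le c$ dominates a listed pair whose $F$-value is smaller by $O(\gamma c)$.

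For pairs on a fixed *chain*, meaning a totally ordered set of pairs, $1/\gamma+1$ entries suffice. For each multiple of $\gamma c$ up to $c$, list the first pair at which $F$ reaches it. This settles the case in which at most one length is undetermined.

Otherwise assume by symmetry that $\ell_1\le\ell_2$. Let $y_1,y_2$ be the values on the two end parts. Let the rest of $S$ have $\ell_0$ points, with mean $y_0$ if $\ell_0>0$. We move the pair down onto one of $O(\gamma^{-2})$ chains.

Suppose that $\ell_0\le\ell_1$, and put $W=\ell_0+\ell_1\le2\ell_1$. Then

$$F=\alpha+\beta\,\frac{\ell_2}{\ell_2+W},$$

where $\alpha,\beta\ge0$ do not depend on $\ell_2$. Let $\theta$ be the largest multiple of $\gamma$ not exceeding $\min(\ell_2/\ell_1,2/\gamma)$, and replace $\ell_2$ by $\lceil\theta\ell_1\rceil$. The new length is at least $(1-\gamma)\ell_2$ or at least $W/\gamma$. In both cases $F$ drops by at most $\gamma c$. For each $\theta$, the pairs $(\ell,\lceil\theta\ell\rceil)$ form a chain.

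Suppose that $\ell_0>\ell_1$, and put $\Delta=\gamma\min(\ell_0,\ c/|y_1-y_0|^2)$, with $c/0=\infty$. Since $c\ge\ell_1|y_1-y_0|^2/2$, we have $\ell_1\le2\Delta/\gamma$. Replace $\ell_1$ by $\lceil i\Delta\rceil$, where $i=\lfloor\ell_1/\Delta\rfloor\le2/\gamma$. This removes at most $\Delta$ points. The new mean $\mu$ satisfies $\ell_0|y_0-\mu|^2\le c$, so $F$ drops by at most

$$\Delta|y_1-\mu|^2\le2\Delta|y_1-y_0|^2+2\Delta|y_0-\mu|^2\le4\gamma c.$$

For each $i$, the resulting pairs form a chain.

A record and one listed pair per bucket determine the center of a ball. There are $(1/\gamma)^{O(k)}$ centers. By Lemma 1, Step 3 moves the residual by $O(\sqrt{\gamma\sum_Sc_S})=O(\sqrt{\gamma V})$. ■

### 3.2 Sketching Noise.

Call a random array $e$ a *$(\sigma,m)$-noise* if

$$(\mathbb E|\langle e,v\rangle|^p)^{1/p}\le\sigma\sqrt p\,\|v\|\qquad\text{for all arrays }v\text{ and all }2\le p\le m.$$

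Take $N$ fixed arrays of norm at most $r$, with $2\le\log N\le m$. Bounding a maximum by a sum of $p$-th powers, with $p=\log N$, gives

$$\mathbb E\max_v|\langle e,v\rangle|=O(\sigma r\sqrt{\log N}).\tag{1}$$

**Lemma 3.** *Let $e$ be a $(\sigma,m)$-noise, where $m$ is at least a sufficiently large constant times $k(d+\log n)$.*

*(a) $\mathbb E\|e\|_*=O(\sigma\sqrt{k(d+\log n)})$.*

*(b) Let $\rho^*$ be the residual of a shape of size at most $k$ and error $V$, and let $0<r\le3\sqrt V$. Let $\mathcal R$ be the set of residuals of shapes of size at most $2k$ that lie within distance $r$ of $\rho^*$. Then*

$$\mathbb E\max_{\rho\in\mathcal R}|\langle e,\rho-\rho^*\rangle|=O\Big(\sigma r\sqrt{k\log(36V/r^2)}\Big).$$

*Proof:* (a) The $8k$-step arrays form at most $n^{8k}$ subspaces of dimension at most $8kd$. Each unit sphere has a $1/2$-net of size at most $5^{8kd}$. The maximum over these nets is at least $\|e\|_*/2$. Apply (1).

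(b) We use Dudley's chaining (see [20]). Let $\mathcal N_0=\{\rho^*\}$. For $i\ge1$, let $\mathcal N_i$ be a maximal $2^{-i}r$-separated subset of $\mathcal R$. It equals $\mathcal R$ for large $i$. All shapes involved have error at most $16V$, so Lemma 2 gives

$$\log|\mathcal N_i|=O\big(k(i+\log(36V/r^2))\big).$$

Also $\log|\mathcal N_i|\le\log|\mathcal R|=O(k\log n)$, which is at most $m$. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. These links have length at most $2^{1-i}r$, and each $\rho-\rho^*$ is a sum of one link per level. Apply (1) at every level and sum. ■

**Lemma 4.** *Let $m$ be even, and let $A$ have $m$ rows with $2m$-wise independent uniform entries $\pm1/\sqrt m$. For each fixed $u$, the array $A^TAu-u$ is an $(O(\|u\|/\sqrt m),m)$-noise.*

*Proof:* Let $\xi_i$ be the rows of $\sqrt mA$. Then

$$\langle A^TAu-u,v\rangle=\frac1m\sum_i\big(\langle\xi_i,u\rangle\langle\xi_i,v\rangle-\langle u,v\rangle\big).$$

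Under full independence the summands are independent, centered and subexponential, with parameter $O(\|u\|\|v\|)$. Bernstein's inequality [20] bounds the $L_p$ norm of their average by $O(\|u\|\|v\|(\sqrt{p/m}+p/m))$. For even $p\le m$, the $p$-th power has degree $2p$ in the entries, so $2m$-wise independence gives the same moment. Other $p$ follow by monotonicity. ■

### 3.3 The Algorithm.

Let $m$ be the least even integer above $Cm^*$, for a large constant $C$. Choose independent matrices $A_0,A_1$ as in Lemma 4, and maintain $A_0x$ and $A_1x$. A query is answered as follows.

1. Find a $2k$-step array $z$ minimizing $\|A_0x-A_0z\|$.
2. Form $y=z+A_1^T(A_1x-A_1z)$.
3. Find $\hat H\in\mathcal F^+$ minimizing $\|y-P_{\hat H}y\|$. Output $\hat H$ and $h=P_{\hat H}y$.

Step 2 is the correction step of iterative thresholding [1], performed once with fresh measurements. Step 3 solves the offline problem on $y$.

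### 3.4 Correctness.

**Lemma 5.** *For every real array $x$, the output meets the error bound of Problem 1 with probability at least $0.9$.*

*Proof:* Let $H^*$ be optimal in $\mathcal F$, with residual $\rho^*$ and error $V$. Put $h^*=x-\rho^*$.

*The first estimate.* Apply Lemma 4 to all pairs $u,v$ from a $1/4$-net of the unit sphere of each $6k$-step subspace, and bound the maximum as in (1). With probability $0.99$,

$$\|P(A_0^TA_0-I)P\|_{\rm op}\le1/4\tag{2}$$

for the projection $P$ onto every such subspace. With probability $0.99$ we also have $\|A_0\rho^*\|\le10\sqrt V$. Then

$$\|z-h^*\|\le2\|A_0(z-h^*)\|\le4\|A_0\rho^*\|,$$

so $\|x-z\|=O(\sqrt V)$. Fix such an $A_0$. By Lemma 4, $y=x+e$, where $e$ is a $(\sigma,m)$-noise with $\sigma^2=O(V/m)$. If $V=0$ we are done, so assume $V>0$.

Put $Q=\|e\|_*^2$. By Lemma 3(a), $Q\le\epsilon V/16$ with probability $0.99$. For $H\in\mathcal F^+$ we have $\|P_He\|^2\le Q$ and

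$$\|y-P_Hy\|^2=\operatorname{err}(H)+2\langle e,\rho_H\rangle+\|e\|^2-\|P_He\|^2.$$

The choice of $\hat H$ therefore gives

$$\operatorname{err}(\hat H)\le\operatorname{err}(H)+2\langle e,\rho_H-\rho_{\hat H}\rangle+\|P_{\hat H}e\|^2.\tag{3}$$

The output has error $\|x-h\|^2=\operatorname{err}(\hat H)+\|P_{\hat H}e\|^2$.

*Locating $\hat H$.* Put $R=\|\rho^*\|_*\le\sqrt V$ and $r=2R+\sqrt{\epsilon V}$. Let $H\in\mathcal F^+$ and $D=\|\rho_H-\rho^*\|$. Since $\rho_H-\rho^*$ is $8k$-step,

$$\operatorname{err}(H)\ge V-2RD+D^2.$$

Hence every $H$ with error at most $V$ has $D\le2R$. For $\hat H$, inequality (3) with $H=H^*$ gives $D^2\le2(R+\sqrt Q)D+Q$, so $D\le2R+3\sqrt Q\le r$. All these residuals lie in the set $\mathcal R$ of Lemma 3(b), which does not depend on $e$.

*Using the extra resources.* Take a partition attaining $R$ and refine it by the steps of $H^*$. This gives at most $10k$ intervals $I$ with

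$$\sum_I\frac1{|I|}\Big|\sum_{t\in I}\rho^*_t\Big|^2\ge R^2.$$

Deviants contribute zero to this sum. Turn the intervals with the $s/2$ largest nonzero terms into buckets, or all of them if there are fewer. This adds at most $s$ buckets and lowers the error by at least the sum of those terms. We obtain $H^\circ\in\mathcal F^+$ with $\operatorname{err}(H^\circ)\le V-\delta R^2/20$.

*Combining the bounds.* Let $Z=\max_{\rho\in\mathcal R}|\langle e,\rho-\rho^*\rangle|$. By (3) with $H=H^\circ$,

$$\|x-h\|^2\le V-\delta R^2/20+4Z+2Q.\tag{4}$$

Put $u=r^2/V\le9$, $u_0=\epsilon/(\epsilon+\delta)$ and $L=\log(2+\delta/\epsilon)$. The function $u\log(36/u)$ increases on $(0,9]$, so

$$u\log(36/u)=O(L)\max(u,u_0)=O(L)\,(u+u_0)^2/u_0.$$

Our choice of $m$ gives $\sigma^2k=O(V\epsilon(\epsilon+\delta)/(CL))$. By Lemma 3(b), with probability $0.99$,

$$Z=O(C^{-1/2})\,V(\epsilon+\delta)(u+u_0)=O(C^{-1/2})(\delta R^2+\epsilon V).$$

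For large $C$, the right side of (4) is at most $(1+\epsilon)V$. ■

### 3.5 Analysis.

The sketch has $2m$ integer counters, up to a common scale. Its matrices are specified by random polynomials of degree $O(m)$ over a field of size $n^{O(1)}$. The total is $O(m)$ words.

For integer inputs, Step 1 can be replaced by model-based iterative thresholding [1]. Start with $z=0$. Repeatedly replace $z$ by the best $2k$-step approximation $z'$ of $a=z+A_0^TA_0(x-z)$, found by dynamic programming. Let $P$ project onto the arrays that are constant on the common refinement of $z$, $z'$ and $h^*$. Since $\|z'-Pa\|\le\|h^*-Pa\|$, inequality (2) gives

$$\|z'-h^*\|\le2\|Pa-h^*\|\le\tfrac12\|z-h^*\|+3\|A_0\rho^*\|.$$

After $O(\log n)$ rounds, $\|x-z\|\le O(\sqrt V)+1/4$. Rounding $z$ to integers at most doubles this distance, and makes it zero if $V=0$. A nonzero $V$ is at least $1/2$. So $\|x-z\|=O(\sqrt V)$, which is all that Lemma 5 uses.

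Step 3 is a polynomial-time dynamic program when there are no deviants, and also when $d=1$ [15]. We have proved the following.

**Theorem 1.** *Problem 1, for ODH, kDH and V-optimal queries, is solved by a linear sketch with $O(m^*)$ rows that occupies $O(m^*)$ words. The error guarantee holds for all real arrays. On integer inputs, a query takes $(nd)^{O(1)}$ arithmetic operations if $d=1$ or there are no deviants.*

## 4 Fast Updates and Queries

In this section $\delta=0$. We keep the notation $V$ and $h^*$. We aim for error $(1+O(\epsilon))V$ and then rescale $\epsilon$.

Assume that $n$ is a power of two. Otherwise, pad $x$ and all representations with zeros, and make $n$ a boundary of the cells defined below. Let $X$ be the $n\times d$ matrix of orthonormal Haar wavelet coefficients of $x$. We identify arrays with their coefficients. An update changes $O(\log n)$ entries of $X$. A representation of size $k$ has at most $\kappa=2k\log n$ nonzero rows. Keeping separate counters for even and odd levels avoids storing factors of $\sqrt2$.

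We use the heavy hitter sketch of [14], with the point estimates of [2], in the following form.

**Fact.** *Let $u$ have length $n^{O(1)}$, and let $T$ be its squared norm outside its $w$ largest entries. There is a linear sketch with $O(w\log n)$ words and $O(\log n)$ update time that yields, in time $w\log^{O(1)}n$ and with probability $1-n^{-2}$, an $O(w)$-sparse $\hat u$ with $\|u-\hat u\|_\infty^2=O(T/w)$.*

It follows that $\|u-\hat u\|^2=O(T)$.

### 4.1 Candidate Boundaries.

Choose a $4$-wise independent sign vector $\xi\in\{\pm1\}^d$. Apply the Fact to $u=X\xi$, with $w$ a large constant times $\kappa/\epsilon^2$.

Comparison with $h^*$ shows that $\mathbb ET\le V$, so $T\le24V$ with probability at least $23/24$. By the Paley–Zygmund inequality, $u_i^2\ge|X_i|^2/2$ with probability at least $1/12$. Thus a row with $|X_i|^2>\epsilon^2V/\kappa$ lies in the support of $\hat u$ with constant probability. With $O(\log n)$ repetitions we find all such rows with probability $0.99$.

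Add all ancestors of the rows found in the Haar tree, including the constant function. The resulting $K=O(k\log^3n/\epsilon^2)$ functions span the arrays that are constant on each of $K$ dyadic *cells*. Let $\Pi$ project onto this span, and put $\bar x=\Pi x$. This is a multivariate form of the robust approximations of [5, 8].

Let $h$ be a representation of size at most $k$. Outside the chosen rows, $\bar x-h$ has at most $\kappa$ nonzero rows. Hence

$$\Big|\,\|x-h\|^2-\|x-\bar x\|^2-\|\bar x-h\|^2\Big|\le2\epsilon\sqrt V\,\|\bar x-h\|.\tag{5}$$

Taking $h=h^*$ gives $\|\bar x-h^*\|\le3\sqrt V$. So the optimal error $\bar V$ for $\bar x$ is at most $9V$. By (5), it suffices to find $h$ with $\|\bar x-h\|^2\le\bar V+O(\epsilon V)$.

### 4.2 Estimating the Cells.

The array $\bar x$ has $Kd$ parameters, which may exceed our space. We therefore settle for a noisy copy.

Let $w=\lceil(k/\epsilon^2+kd/\epsilon)\log^6n\rceil$. Apply the Fact to all $nd$ entries of $X$, obtaining $\hat X$. Since $w\ge\kappa d$, the remainder $U=X-\hat X$ satisfies $\|U\|^2=O(V)$ and $\|U\|_\infty^2=O(V/w)$.

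Also maintain one independent CountSketch table $SX$, which adds each entry of $X$, with a random sign, to one of $w$ counters. The signs and the hash function are $2p$-wise independent, for a sufficiently large even $p=\Theta(\log n)$. At query time compute the $K$ cell values of

$$y=\Pi\big(\hat X+S^T(SX-S\hat X)\big)=\bar x+e,\qquad e=\Pi(S^TS-I)U.$$

**Lemma 6.** *Condition on the success of the other sketches. There is $\sigma^2=O(V\log^3n/w)$ such that, with probability $0.99$,*

$$\Big|\sum_{t\in I}\langle e_t,a\rangle\Big|\le\sigma\sqrt{|I|}\,|a|$$

*for every interval $I$ and every $a\in\mathbb R^d$ that is a coordinate vector or a difference $\bar x_i-\bar x_j$.*

*Proof:* Call the sum of $U_i^2$ over the entries hashed to a counter its *load*. Each term and the expected load are at most some $\beta=O(V/w)$. Expanding the $p$-th moment over set partitions bounds it by $(p\beta)^p$. So all loads are at most $2p\beta$, except with probability $w2^{-p}$.

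Fix such a hash function. For a fixed array $v$, the quantity $\langle e,v\rangle$ is a quadratic form in the signs with second moment at most $4p\beta\|v\|^2$. By hypercontractivity [16], its $L_p$ norm is at most $p$ times its $L_2$ norm. It is therefore $O(p^{3/2}\sqrt\beta\,\|v\|)$, except with probability $2^{-p}$. The statement involves only $n^{O(1)}$ arrays $v$, and they do not depend on $S$. ■

The coordinate vectors give, for every shape $H$ of size at most $k$,

$$\|P_He\|^2\le2kd\sigma^2=O(\epsilon V),\qquad\|e\|^2\le Kd\sigma^2=O(V/\epsilon).\tag{6}$$

The differences give the next bound. It controls exponentially many shapes and does not involve $d$.

**Lemma 7.** *Let $H,H'$ have size at most $k$ and errors $E,E'$ on $\bar x$. On the event of Lemma 6,*

$$|\langle e,P_H\bar x-P_{H'}\bar x\rangle|\le\sigma\sqrt{12k(E+E')}.$$

*Proof:* The steps of the two shapes have a common refinement into at most $4k$ intervals. Let such an interval $I$ lie in the classes $J$ of $H$ and $J'$ of $H'$. On $I$, the array $P_H\bar x-P_{H'}\bar x$ equals the average $a_I$ of $\bar x_i-\bar x_j$ over $i\in J$ and $j\in J'$. Apply Lemma 6 to each difference and average. The contribution of $I$ is at most

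$$\sigma\sqrt{|I|}\left(\frac{VAR(J)}{|J|}+\frac{VAR(J')}{|J'|}+|a_I|^2\right)^{1/2},$$

with variances taken on $\bar x$. The squares of these bounds sum to

$$\sigma^2\big(E+E'+\|P_H\bar x-P_{H'}\bar x\|^2\big)\le3\sigma^2(E+E').$$

The Cauchy–Schwarz inequality finishes the proof. ■

### 4.3 Answering a Query.

We find $\hat H\in\mathcal F$ whose error on $y$ is within a factor $1+\epsilon^2$ of optimal, and output $h=P_{\hat H}y$.

Some optimal shape for $y$ has all its bucket boundaries between cells. To see this, fix the bucket values and give each cell in turn to the bucket of nearest value among those meeting it. Dynamic programming over cell boundaries and budgets thus reduces the task to removing $j\le k$ points from one bucket.

- For $j=0$ there is nothing to choose.
- For $d=1$, the Candidacy Lemma [15] says that it is optimal to remove the $i$ largest and $j-i$ smallest values, for some $i$.
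- In general, try as a center every average of $\lceil\epsilon^{-2}\rceil$ cell values, with repetition, and remove the $j$ farthest points. The average of $t$ independent samples from a set has expected cost $1+1/t$ times that of its mean [11]. So some center is within $1+\epsilon^2$ of optimal.

By (6), the optimal error on $y$ is $O(V/\epsilon)$, so $\hat H$ is within an additive $O(\epsilon V)$ of it. Let $E$ be the error of $\hat H$ on $\bar x$. Apply the calculation behind (3) to $\bar x$ and its optimal shape. Lemma 7, the bounds (6), and $k\sigma^2=O(\epsilon^2V)$ give

$$E\le\bar V+O(\epsilon)\sqrt{V(E+\bar V)}+O(\epsilon V).$$

Thus $E\le\bar V+O(\epsilon V)$. Finally, $\|\bar x-h\|^2=E+\|P_{\hat H}e\|^2\le\bar V+O(\epsilon V)$, as required.

**Theorem 2.** *For $\delta=0$, Problem 1 can be solved for all three query types with $O((k/\epsilon^2+kd/\epsilon)\log^7n)$ words and $O(\log^3n)$ time per update. A query takes $(kd\log n/\epsilon)^{O(1)}$ arithmetic operations if $d=1$ or there are no deviants, and $d^{O(1)}(k\log n/\epsilon)^{O(1/\epsilon^2)}$ in general.*

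For unbounded $d$, solving even the one-bucket problem exactly is NP-hard [13].

## 5 Lower Bounds

We consider ODH and V-optimal queries. Throughout, $k\ge3$ and $n\ge(k/\epsilon)^C$ for a sufficiently large constant $C$.

We use Fano's inequality in list form. Suppose that a secret is uniform over $N_0$ values, and that an observation yields a list of at most $N_1$ values containing it with probability at least $1/2$. Then the observation carries at least $\frac12\log(N_0/N_1)-1$ bits of information about the secret.

### 5.1 Isolated Spikes.

Let $G=\lceil8k/\epsilon\rceil$. Call the multiples of $G$ in $[G,n-G]$ *sites*. Our assumption on $n$ provides enough sites for every construction below.

Put $q=k-1$ for ODH and $q=\lfloor(k-1)/2\rfloor$ for V-optimal queries. Any array supported on $q$ sites is a representation with a shape in $\mathcal F$. Also $q\ge k/4$, so $s\le4\delta q$.

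**Lemma 8.** *Each shape in $\mathcal F^+$ determines a set $T$ of at most $q+s$ sites with the following property. If $z$ is supported on sites and $h$ has that shape, then*

$$\|z-h\|^2\ge\sum_{t\in T}|z_t-h_t|^2+(1-\epsilon)\sum_{t\notin T}|z_t|^2.$$

*Proof:* Call a bucket *short* if its length is less than $G/2$. Let $T$ consist of the sites that are deviants or lie in short buckets. A short bucket holds at most one site, and some bucket is not short, so $|T|\le k+s-1$. Short buckets holding sites are not adjacent to one another, and are neither first nor last. So without deviants, $2|T|+1\le k+s$.

Any other bucket, of length $\ell$, holds at most $3\ell/G$ sites and at least $\ell/2$ non-deviant indices. By Cauchy–Schwarz, subtracting a constant from $z$ on its class removes at most a $6/G\le\epsilon$ fraction of the squared norm there. ■

The following univariate *selection instance* forces the algorithm to compare nearly equal spikes. Let $p=\lceil2^{12}(\epsilon+\delta)/\epsilon\rceil$. There are $q$ groups of $p$ sites, and each group has one secret site. The array $z$ has magnitude $1+\eta$ at the secret sites, magnitude at most $1$ at all other sites, and is zero elsewhere. Its squared norm outside the secret sites is $W\le3qp$.

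**Lemma 9.** *Suppose that $h$ has a shape in $\mathcal F^+$ and $\|z-h\|^2\le W+O(\epsilon qp)$. If $\eta$ is at least a sufficiently large constant times $\epsilon+\delta$, then the shape and the groups confine the secret to a list of at most $2^{5q}p^{q/10}$ values.*

*Proof:* If $T$ misses $f$ secret sites, it contains at most $s+f$ other sites. So

$$\sum_{t\notin T}z_t^2\ge W-(s+f)+f(1+\eta)^2\ge W-s+2\eta f.$$

Lemma 8 gives $\eta f=O(s+\epsilon qp)=O((\epsilon+\delta)q)$, and hence $f\le q/10$. Since $|T|\le5q$, there are at most $2^{5q}$ choices for the secret sites inside $T$. There are at most $p^{q/10}$ choices for the others. ■

Suppose that the secret is uniform and the hypothesis holds with probability at least $1/2$. Since $\log p\ge12$, the output then carries $\Omega(q\log p)$ bits about the secret.

### 5.2 Linear Sketches.

**Theorem 3.** *Let $k\ge3$ and $n\ge(k/\epsilon)^C$. A linear sketch that solves Problem 1 on all real arrays, for ODH or for V-optimal queries, has $\Omega(m^*)$ rows.*

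*Proof:* We use inputs $x=z+e$ supported on $N$ coordinates, where $e$ is Gaussian with covariance $(B/N)I$ on those coordinates. By averaging, fix a deterministic sketch that succeeds with probability $2/3$. Restrict its $m$ rows to these coordinates and make them orthonormal.

In both constructions the decoder is also given an array $z_0$, and $z-z_0$ has second moment matrix $(\omega/N)I$. The relative entropy between the Gaussians centered at $Az$ and $Az_0$ bounds the information, as in [17]:

$$I(z;Ax\mid z_0)=O(N/B)\,\mathbb E\|A(z-z_0)\|^2=O(m\omega/B).\tag{7}$$

Both constructions have $N\ge qd\sqrt n$. By Lemma 3(a) and our assumption on $n$, with probability $0.9$ we have $\|e\|_*^2\le\epsilon^2B$ and $\|e\|^2\le2B$.

Let $h^\circ$ be a representation with a shape in $\mathcal F$, and put $W=\|z-h^\circ\|^2$. A correct output $h$ satisfies $\|x-h\|^2\le(1+\epsilon)\|x-h^\circ\|^2$, so $\|h-h^\circ\|^2=O(W+B)$. Moreover,

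$$\|x-h\|^2-\|x-h^\circ\|^2=\|z-h\|^2-W-2\langle e,h-h^\circ\rangle.$$

Therefore, with probability at least $1/2$,

$$\|z-h\|^2\le W+O(\epsilon)(W+B).\tag{8}$$

*The terms $d$ and $\log n$.* Take $q$ blocks of $M=\lceil\sqrt n\rceil$ sites. In each block, $z$ has a uniform vector from $\{\pm1\}^d$ at one uniform site. Take $z_0=0$ and $h^\circ=z$, so that $\omega=qd$ and $W=0$. Let $B=cqd/\epsilon$ for a small constant $c$.

Then (8) gives $\|z-h\|^2\le qd/400$. Two possible arrays $z$ this close to $h$ use different sites in at most $q/200$ blocks, and differ in at most $qd/400$ signs in the other blocks. So $h$ confines $z$ to at most

$$2^q(M2^d)^{q/200}\,2^{qd/10}$$

of its $(M2^d)^q$ values. Fano's inequality and (7) give $m\epsilon=\Omega(q(d+\log n))$.

*The remaining term.* We may take $d=1$, by setting the other attributes to zero. Take $q$ groups of $p$ blocks, each block having $M$ sites. Let $z_0$ have an independent random sign at one uniform site of each block. Obtain $z$ by multiplying one uniformly chosen spike in each group by $1+\eta$, with $\eta=\Theta(\epsilon+\delta)$ as in Lemma 9.

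Let $h^\circ$ keep only the secret spikes, and take $B=qp$. Here $\omega=q\eta^2$ and $W\le qp$. By (8), Lemma 9 and (7), we have $m\eta^2/p=\Omega(q\log p)$. That is,

$$m=\Omega\Big(\frac{k\log(2+\delta/\epsilon)}{\epsilon(\epsilon+\delta)}\Big).\qquad■$$

### 5.3 Arbitrary Streaming Algorithms.

**Theorem 4.** *Let $k\ge3$ and $n\ge(k/\epsilon)^C$, and let $\epsilon$ and $\delta$ be at most a sufficiently small constant. Any randomized one-pass algorithm for Problem 1, for ODH or for V-optimal queries, with entries of magnitude up to $n^3$, uses*

$$\Omega\Big(\frac k\epsilon\Big(d+\frac{\log(2+\delta/\epsilon)}{\epsilon+\delta}\Big)\log n\Big)\text{ bits.}$$

*Proof:* Alice holds $\lfloor\log n\rfloor$ layers, each consisting of $J$ independent random *batches*. All batches occupy disjoint, fixed sets of sites. As in [4], layer $j$ is scaled by $2^j$. She inserts everything and sends the memory contents to Bob.

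Bob knows the layers above $j$ and wants one batch of layer $j$. He deletes the layers he knows, makes some further updates, and asks a query. Suppose that this reveals $\Omega(a)$ bits about the batch. By the chain rule over layers and independence within a layer, the message has $\Omega(aJ\log n)$ bits. We describe values in units of $2^j$. In these units, all lower layers together have at most a third of the squared norm of layer $j$.

*First construction.* Choose $\eta=\Theta(\epsilon+\delta)$ as in Lemma 9, with $1/\eta$ a positive integer. A batch has $q$ groups of $p$ sites, with the value $\eta$ at one secret site per group. Let $J=\lfloor p/\eta^2\rfloor$. Bob adds $1$ at every site of his batch. Multiplying all values by $1/\eta$ makes them integers.

The result is a selection instance with $W\le3qp$ and optimal error at most $W$. Lemma 9 gives $a=q\log p$, which proves the second term.

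*Second construction.* We may assume $d\ge10$, since otherwise the first bound suffices. A batch has $q$ sites holding uniform vectors from $\{\pm1\}^d$. Let $J=\lfloor c/\epsilon\rfloor$ for a small constant $c$. Bob adds $n$ to every entry of his batch. The squared norm outside the batch is $W\le2Jqd$, and the optimal error is at most $W$.

By Lemma 8, the set $T$ of a correct output contains all $q$ sites of the batch. It contains at most $s$ other sites, each of squared norm at most $d$. The squared error on the batch is therefore at most

$$(1+\epsilon)W-(1-\epsilon)(W-sd)\le2\epsilon W+sd\le qd/100.$$

Rounding recovers $99\%$ of the signs. So $a=qd$, which proves the first term. ■

Under the assumptions of Theorem 4, with $\delta=0$ and $d+1/\epsilon\ge\log n$, Theorems 1 and 4 show that the space complexity is $\Theta((k/\epsilon^2+kd/\epsilon)\log n)$ bits.

### 5.4 Sparse Recovery.

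Suppose that we must output $k+s$ nonzero points and compete with the best $k$, with no buckets at all. The row bounds of Theorems 1 and 3 hold for this problem under the same assumptions. Read "sparse" for "step" in the proofs, and make three changes.

1. In Lemma 2, only points of squared norm above $\eta^2V/k$ need to be described, and there are at most $k+k/\eta^2$ of them.
2. In Lemma 5, obtain $H^\circ$ by adding the $s$ largest points of $\rho^*$. This gains at least $\delta R^2/8$.
3. In Lemma 8, take $q=k$ and let $T$ be the sites in the support of the output.

## 6 Concluding Remarks

In the range of Theorem 3, a dynamic histogram with deviants needs the same sketch size as one without them, up to a constant factor. The three terms of $m^*$ pay for learning the values, locating the boundaries and deviants, and choosing among nearly tied solutions. Only the last term is reduced by up to $k$ extra resources.

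Several questions remain. We have proved the term $(k/\epsilon)\log n$ necessary only for linear sketches, so for general algorithms a gap of up to $\log n$ remains when $d+1/\epsilon$ is small. We do not know whether the size of Theorem 1 and the speed of Theorem 2 can be achieved together. Our lower bounds do not apply to general algorithms on series that arrive in order. Finally, our model gives every time step a value. Leaving missing observations out of the error is a different problem, closer to the one studied in [3].
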